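\documentclass[10pt]{article}
\usepackage[textheight=9in,textwidth=5.5in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\gr{\mathcal{G}}
\newcommand\si{\mathcal{I}}
\newcommand\sm{\mathcal{M}}
\newcommand\score{\mathcal{S}}
\newcommand\gauss{\mathcal{N}}
\newcommand\ve{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\eqd{\overset{d}{=}}
\newcommand\tx{\tilde x}
\newcommand\Id{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}

\title{\textbf{Exact Cyclic Causal Discovery with an\\ Unknown Measurement System}}
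\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal systems with feedback are often seen only through noisy mixtures of their variables. Sethuraman and Fekri showed that a penalized likelihood score recovers the interventional Markov equivalence class of such a system, assuming faithfulness, a known measurement matrix, Gaussian errors and a known intervention variance. We show that the score recovers the graph itself without any of these four assumptions. For $d$ latent variables with Lipschitz mechanisms and regular light-tailed exogenous noise, it suffices to have $d+1$ measurements in general position, the observational distribution, and one intervention per node. The measurement matrix, the error laws and the mechanisms are identified as well. There is exactly one exception: certain linear Gaussian source components, which we describe explicitly, can have all their edges reversed. We also characterize the families of experiments for which the result holds, show that $d$ measurements are not enough, and prove a finite-sample guarantee under Gaussian errors.
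\end{abstract}

\section{Introduction}

A causal graph records which variables of a system act directly on which others. In cell biology these graphs contain feedback loops, and their variables reach the experimenter through an instrument that mixes them and adds noise. Both features make the graph harder to learn.

Score-based methods handle them by modeling the system and the instrument together and maximizing a penalized likelihood. The RECLAIM framework of \citet{reclaim} does this for a nonlinear cyclic model $X=f(X)+Z$ observed through $Y=AX+\ve$. Its main theorem states that, if every node is targeted in some experiment, a maximizer of the population score is interventionally Markov equivalent to the true graph.

That guarantee leaves two gaps. First, it needs faithfulness, and it determines only an equivalence class. In a cyclic graph this class can have several members even after an intervention on each node \citep{mokhtarian}. Second, the instrument must be almost fully known. The matrix $A$ is given, the errors are Gaussian, and their variances are calibrated against interventions of known variance. \citet{reclaim} name learning the measurement system, unknown targets and non-Gaussian exogenous noise as open directions.

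We close both gaps. Leaving $A$, the error laws and the intervention laws unknown, we list \emph{all} models that produce the true measurement distributions. Apart from one explicit linear Gaussian family, the list has a single entry up to a change of units. Exact recovery by the score follows.

\subsection{Related Works}

\paragraph{Cyclic causal discovery.} For directly observed linear systems, \citet{hyttinen} characterize the identifying families of interventions, and \citet{lacerda} show that observational non-Gaussian data can leave the direction of a cycle undetermined. Likelihood methods for nonlinear cyclic systems were developed by \citet{nodags}, \citet{dccd} and \citet{scout}. The guarantees in the last two works are again up to Markov equivalence.

\paragraph{Causal discovery from indirect measurements.} \citet{zhang} and \citet{saeed} treat acyclic models in which each variable has its own noisy proxy. When the mixing is unknown and noiseless, one hard intervention per node identifies acyclic models. This was proved by \citet{squires} for linear models, by \citet{buchholz} for linear Gaussian models under nonlinear mixing, and by \citet{varici25} for nonparametric models under linear mixing. Multi-node interventions are studied by \citet{bing}, \citet{varici24} and \citet{lee}. For cyclic latent structure, \citet{dadgostari} give a counterpart of the linear one-intervention-per-node theory, and \citet{dai} characterize distributional equivalence of linear non-Gaussian models.

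We know of no earlier identifiability theorem of this kind that combines nonlinear feedback, unknown mixing and unknown measurement error. The argument of \citet{varici25} uses the fact that an intervention changes one factor of the density. Under nonlinear feedback it also changes a Jacobian determinant that can depend on every variable.

\subsection{Contributions}

\begin{itemize}
\item We show that one redundant measurement separates the latent signal from independent errors of arbitrary unknown laws, even when $A$ is unknown (Proposition~\ref{prop:noise}).
\item We determine every model with the true measurement distributions (Theorem~\ref{thm:ident}). No faithfulness or genericity assumption is placed on the mechanisms.
\item We prove that the true graph is the unique maximizer of the score. Under Gaussian errors we bound the failure probability of the sample score over nonparametric classes (Theorem~\ref{thm:score}).
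\item We show that our condition on the experiments is necessary, and that the redundant measurement cannot be dropped (Proposition~\ref{prop:sharp}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:setup} defines the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} gives examples and converses, and Section~\ref{sec:discussion} discusses limitations. Complete proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{Structural Causal Model}

The latent vector $X\in\R^d$ solves
\begin{equation}
X_i=f_i(X)+Z_i,\qquad i\in[d],
\end{equation}
where $f_i$ does not depend on $x_i$. The graph $\gr$ has an edge $j\to i$ exactly when $f_i$ depends on $x_j$, and it may have cycles. A node with constant $f_i$ is a \emph{root}. Write $g_i(x)=x_i-f_i(x)$.

\paragraph{Interventions.} An experiment $I\subseteq[d]$ replaces the equation of each $i\in I$ by $X_i=C_i$. The variables $Z_1,\dots,Z_d,C_1,\dots,C_d$ are independent, and their laws do not depend on $I$. Let $g^I:\R^d\to\R^d$ have $i$-th coordinate $x_i$ for $i\in I$ and $g_i(x)$ otherwise. Let $X^I$ be the solution in experiment $I$. Data come from a nonempty family $\si$ of experiments.

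\begin{assume}[Regularity]\label{as:reg}
(i) The map $f$ is Lipschitz, and $g^I$ is a bijection with Lipschitz inverse for each $I\in\si\cup\{\emptyset\}$.
(ii) The variables $Z_i$ and $C_i$ have positive densities $e^{-\rho_i}$ and $e^{-\psi_i}$, where $\rho_i$ has a Lipschitz derivative and $\psi_i$ is continuous. Their moment generating functions are finite on $\R$.
\end{assume}

Part (i) holds for every contractive $f$, which is the class used in RECLAIM, and for every acyclic Lipschitz $f$. Part (ii) holds for Gaussian laws and their finite mixtures, among others.

\begin{assume}[Effective interventions]\label{as:eff}
If $i$ is a root, then $C_i$ and $f_i+Z_i$ have different laws.
\end{assume}

This only excludes an intervention that changes nothing.

\begin{condition}[Spanning experiments]\label{cond:span}
The indicator vectors $\one_I$, $I\in\si$, affinely span $\R^d$.
\end{condition}

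The main example is the \emph{single-node family} $\{\emptyset,\{1\},\dots,\{d\}\}$, used in the synthetic experiments of \citet{reclaim}. For this family the targets need not be known. The latent variables carry no labels when $A$ is unknown, so we name each one after the experiment that targets it. Condition~\ref{cond:span} also allows multi-node families without observational data.

\subsection{Measurement System}

In experiment $I$ we observe
\begin{equation}
Y^I=AX^I+\ve,
\end{equation}
where $A\in\R^{p\times d}$ has rank $d$. The errors $\ve_1,\dots,\ve_p$ are independent of each other and of $X^I$. Their laws are the same in all experiments and are otherwise arbitrary. To include partly known instruments, we fix a set $K\subseteq[p]$ of \emph{calibrated} measurements, whose error laws are known. The main case is $K=\emptyset$.

\begin{condition}[Redundancy]\label{cond:red}
For each $j\notin K$, row $j$ of $A$ lies in the span of the other rows.
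\end{condition}

This holds for almost every $A$ as soon as $p\ge d+1$, and it is vacuous if $K=[p]$.

A \emph{model} $M$ consists of $f$, $A$ and the laws of $Z$, $C$ and $\ve$. It is \emph{regular} if it satisfies Assumption~\ref{as:reg}. Two models with the same $d$ and $p$ are \emph{equivalent} if they give the same law of $Y^I$ for each $I\in\si$.

The units of the latent variables cannot be identified. We call $\tilde M$ a \emph{rescaling} of $M$ if there are $a_i\ne0$, $b_i$ and $c_i$ such that, with $\tx_i=a_ix_i+b_i$,
\begin{gather*}
\tilde g_i(\tx)=a_ig_i(x)+c_i,\qquad \tilde Z_i\eqd a_iZ_i+c_i,\qquad \tilde C_i\eqd a_iC_i+b_i,\\
\tilde A=A\diag(a)^{-1},\qquad \tilde\ve\eqd\ve-\tilde Ab.
\end{gather*}
A rescaling is equivalent to $M$ and has the same graph.

\medskip\noindent
\textbf{Goal.} From the laws of $Y^I$, $I\in\si$, we wish to recover the true model $M^*$ up to rescaling, and in particular its graph $\gr^*$.

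\section{Exact Recovery}\label{sec:main}

Throughout this section, $M^*$ satisfies Assumptions~\ref{as:reg} and~\ref{as:eff} and Condition~\ref{cond:red}, and $\si$ satisfies Condition~\ref{cond:span}. Competing models need not satisfy Assumption~\ref{as:eff} or Condition~\ref{cond:red}. We define the score, remove the measurement error, describe the remaining ambiguity, and then prove consistency.

\subsection{Score Function}

Let $\sm$ be a class of regular models under which $Y^I$ has a density $q_M^I$. We use the score of \citet{reclaim}, with the whole measurement system among the parameters:
\begin{equation}\label{eq:score}
\score(\gr)=\sup_{M\in\sm:\ \gr(M)\subseteq\gr}\ \sum_{I\in\si}\E_{M^*}\log q_M^I(Y^I)-\lambda|\gr|.
\end{equation}
Here $|\gr|$ is the number of edges. The sample score $\score_n$ replaces each expectation by the mean over $n$ independent observations from that experiment.

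\begin{assume}[Model class]\label{as:class}
(i) $M^*\in\sm$, and $\E_{M^*}|\log q^I_{M^*}(Y^I)|<\infty$ for $I\in\si$.
(ii) Every sequence in $\sm$ has a subsequence along which the mechanisms converge pointwise, and the laws of the $Y^I$ converge weakly, to those of one member of $\sm$.
(iii) Members equivalent to $M^*$ have the true law of $\ve_j$ for $j\in K$.
\end{assume}

Parts (i) and (ii) play the role of the capacity, entropy and compactness assumptions of \citet{reclaim}. Part (iii) is vacuous if $K=\emptyset$. It holds with $K=[p]$ in their additive model, where $A=\Id$, the errors are centered Gaussian and the intervention variance $\sigma_\si^2$ is known. Indeed, there $\operatorname{Var}\ve_j=\operatorname{Var}Y_j^I-\sigma_\si^2$ for $j\in I$.

The class may be infinite-dimensional. For example, fix $L<1\le R$. Take all $L$-Lipschitz $f$ with $|f(0)|\le R$, all $A$ with singular values in $[1/R,R]$, and all Gaussian $Z_i,C_i,\ve_j$ with means in $[-R,R]$ and variances in $[1/R,R]$. Then (ii) follows from the Arzel\`a--Ascoli theorem and the continuous dependence of fixed points of uniform contractions.

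\subsection{Identification of the Measurement Errors}

\begin{prop}\label{prop:noise}
Let $\tilde M$ be a regular model that is equivalent to $M^*$ and has the true law of $\ve_j$ for $j\in K$. Then there are an invertible matrix $T$ and a vector $\tau$ such that
\[
A=\tilde AT,\qquad \tilde\ve\eqd\ve-\tilde A\tau,\qquad \tilde X^I\eqd TX^I+\tau\quad(I\in\si).
\]
\end{prop}

The proof is in Appendix~\ref{app:noise}. It separates signal from error through logarithms of characteristic functions, as in \citet{kotlarski} and \citet{bonhomme}, where the loadings are known. The additional step here shows that the experiments determine the column space of $A$. For comparison, the row-deletion condition of \citet{anderson} for factor analysis requires $p\ge2d+1$.

If $A$ is known, that additional step is unnecessary, and the proposition holds for \emph{every} family $\si$. So for a known redundant $A$, identifying the errors needs neither an intervention on each node nor a known intervention variance.

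\subsection{Identification of the Latent Model}

It remains to determine $T$. It need not be diagonal, because of the following configuration.

\begin{definition}\label{def:rev}
Let $B$ be a strongly connected component of $\gr$ with $|B|\ge2$ and no edge entering it from outside. For $i\in B$ put
\[
v_i=\frac{x_i-\E C_i}{\sd(C_i)},\qquad u_i=\frac{g_i(x)-\E Z_i}{\sd(Z_i)}.
\]
We call $B$ \emph{reversible} if $Z_i$ and $C_i$ are Gaussian for all $i\in B$, and there are numbers $\theta_i>0$ and an orthogonal matrix $O\in\R^{B\times B}$ with
\begin{equation}\label{eq:rev}
u_i=v_i\cosh\theta_i+(Ov)_i\sinh\theta_i,\qquad i\in B.
\end{equation}
\end{definition}

This is easy to test. It requires $u=\Gamma v$ for a matrix $\Gamma$. Thus the mechanisms in $B$ are affine, and each $C_i$ has the observational mean of $X_i$. If $\gamma_i$ is row $i$ of $\Gamma$, then $|\gamma_i-e_i\cosh\theta_i|=\sinh\theta_i$ holds exactly when $\cosh\theta_i=(1+|\gamma_i|^2)/(2\Gamma_{ii})$. The remaining requirement is that the vectors $\gamma_i-e_i\cosh\theta_i$ be pairwise orthogonal. In particular, $\theta$ and $O$ are unique.

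To \emph{reverse} $B$, change coordinates to $\tx_B=Ov$, keeping $\tx_i=x_i$ for $i\notin B$. For $i\in B$ put
\begin{equation}\label{eq:twin}
\tilde u_i=\tx_i\cosh\theta_i+(O^\top\tx_B)_i\sinh\theta_i,\qquad \kappa_i=\cosh\theta_i+O_{ii}\sinh\theta_i>0,
\end{equation}
and take $\tilde g_i=\tilde u_i/\kappa_i$, $\tilde Z_i\sim\gauss(0,\kappa_i^{-2})$ and $\tilde C_i\sim\gauss(0,1)$. Rewrite the other structural equations and the measurement equation in the new coordinates, absorbing the constant term of the latter into $\ve$. Inside $B$, the edge $j\to i$ is present before the operation when $O_{ij}\ne0$, and after it when $O_{ji}\ne0$. Distinct components can be reversed independently.

\begin{theorem}[Identifiability]\label{thm:ident}
Let $\tilde M$ be a regular model with the true law of $\ve_j$ for $j\in K$. Then $\tilde M$ is equivalent to $M^*$ if and only if it is obtained from $M^*$ by reversing a set of reversible components, possibly empty, and rescaling. If $M^*$ has $r$ reversible components, there are exactly $2^r$ such models up to rescaling. In particular, $M^*$ is identified up to rescaling if and only if $r=0$.
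\end{theorem}

A single nonlinear mechanism, non-Gaussian law or mean-shifting intervention in a component prevents it from being reversible. Components that receive an outside edge need no condition at all. We outline the argument here and give it in full in Appendix~\ref{app:ident}.

\begin{proof}[Proof (sketch)]
The log-determinants created by feedback are bounded, so we first compare log-densities up to bounded errors. Modulo such errors, the log-density is affine in $\one_I$. Condition~\ref{cond:span} therefore gives access to experiments that were never run. The experiment that targets all nodes makes $T$ orthogonal in suitable units. The experiment that targets all nodes but $i$ then shows that either the $i$-th axis is preserved or $f_i$ is affine. The nodes whose axes move have no parents outside their own set, so on that set the determinants are constant and the comparisons become exact. Solving the exact equations gives \eqref{eq:rev}.
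\end{proof}

\subsection{Consistency Under Exact Maximization}

\begin{theorem}[Exact recovery]\label{thm:score}
Let Assumption~\ref{as:class} hold. Suppose that $M^*$ has no reversible component, or that all models in $\sm$ share the matrix $A$. There is $\lambda_0>0$ such that the following hold for $0<\lambda\le\lambda_0$.
\begin{enumerate}
\item[(a)] The true graph $\gr^*$ is the unique maximizer of $\score$.
\item[(b)] Suppose also that, throughout $\sm$, the errors are Gaussian with variances in a fixed compact subset of $(0,\infty)$, and $\E_M|Y^I|^2$ is bounded. Then $\gr^*$ is the unique maximizer of $\score_n$ with probability at least $1-C/(n\lambda^2)$, where $C$ does not depend on $n$ or $\lambda$.
\end{enumerate}
\end{theorem}

In (b), any sequence $\lambda_n\to0$ with $n\lambda_n^2\to\infty$ thus gives a consistent estimator of $\gr^*$. The proof is in Appendix~\ref{app:score}.

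\section{Examples and Necessity of the Conditions}\label{sec:examples}

\paragraph{Nonlinear mechanisms.} The synthetic models $x=\tanh(W^\top x)+z$ of \citet{reclaim} have no reversible component, since every nonconstant mechanism is nonlinear. With effective single-node interventions and $p\ge d+1$ random Gaussian measurements, they are almost surely identified without knowledge of $A$.

\paragraph{A reversible cycle.} Let $0<w<1$ and $X_i=wX_{i-1}+Z_i$, with indices modulo $d\ge3$. Take $Z_i\sim\gauss(0,1-w^2)$ and $C_i\sim\gauss(0,1)$. Then \eqref{eq:rev} holds with $\tanh\theta_i=w$ and $(Ov)_i=-v_{i-1}$. This cycle and its reversal are both contractive, and they give the same measurements in all $2^d$ experiments. So the exception in Theorem~\ref{thm:ident} does occur, even without measurement error.

\paragraph{Fewer experiments or measurements.} Neither condition can be removed, as we prove in Appendix~\ref{app:sharp}.

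\begin{prop}\label{prop:sharp}
Let $K=\emptyset$. In each case below there are two equivalent regular models that satisfy Assumption~\ref{as:eff} and have no reversible component. The first has measurement matrix $A$.
\begin{enumerate}
\item[(a)] Let $d\ge2$, let $\si$ violate Condition~\ref{cond:span}, and let $A$ be any matrix of rank $d$. The two models are not rescalings of each other, even after relabeling the nodes.
\item[(b)] Let $p=d\ge3$, let $\si$ be the single-node family, and let $A$ lie outside a fixed null set. The two graphs have $d$ and $d+1$ edges.
\end{enumerate}
\end{prop}

\section{Discussion and Conclusion}\label{sec:discussion}

With $d+1$ experiments and $d+1$ measurements, a nonlinear cyclic system and the linear instrument that observes it can be learned together. The only ambiguity beyond units is the reversal of the components in Definition~\ref{def:rev}.

Some limits remain. Condition~\ref{cond:span} is stronger than the coverage condition under which \citet{reclaim} obtain Markov equivalence. It is necessary for identifying all models without reversible components, but particular models may need fewer experiments. For multi-node families, we assume that the pattern of targets is known and that each node has one intervention law. The proof uses the light tails and Lipschitz score of the exogenous noise. Finally, $\lambda_0$ is not explicit, and the results concern global maximizers of the score. They do not show that an EM algorithm finds one.

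\appendix

\section{Preliminaries}

Symbols without a tilde refer to $M^*$. We write $F\approx G$ if $F-G$ is bounded. For $J\subseteq[d]$ and $i\in[d]$ define the continuous functions
\[
E_J(x)=\sum_{j\notin J}\rho_j(g_j(x))+\sum_{j\in J}\psi_j(x_j),\qquad
\ell_i=E_\emptyset-E_{\{i\}}=\rho_i(g_i(x))-\psi_i(x_i).
\]
For $I\in\si$, the density of $X^I$ is $\pi_I=e^{-E_I}|\det Dg^I|$. Since $g^I$ is bi-Lipschitz,
\begin{equation}\label{eq:energy}
\log\pi_I+E_I\ \text{ is essentially bounded.}
\end{equation}
Also, $X^I$ is a Lipschitz image of a vector with all exponential moments, so its characteristic function is entire.

The function $E_J$ depends affinely on $\one_J$. By Condition~\ref{cond:span}, every $E_J$ is therefore an affine combination of the $E_I$, $I\in\si$, with coefficients that do not depend on the model. We call this \emph{extrapolation}. \citet{varici24} combine experiments similarly in acyclic models, where the error in \eqref{eq:energy} is absent.

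\begin{lemma}\label{lem:shift}
The function $\rho_i$ is bounded below, and $\rho_i'$ is unbounded. For each $h$, we have $\rho_i(z+h)-\rho_i(z)\approx h\rho_i'(z)$ as functions of $z$. Hence this difference is bounded only if $h=0$.
\end{lemma}

\begin{proof}
If $\rho_i'$ is $L$-Lipschitz, then $|\rho_i(z+h)-\rho_i(z)-h\rho_i'(z)|\le Lh^2/2$. It follows that
\[
1=\int e^{-\rho_i(z+h)}dh\ge e^{-\rho_i(z)}\int e^{-h\rho_i'(z)-Lh^2/2}dh\ge e^{-\rho_i(z)}\sqrt{2\pi/L}.
\]
If $|\rho_i'|\le c$, then $e^{-\rho_i(z)}\ge e^{-\rho_i(0)-c|z|}$, which gives $\E e^{cZ_i}=\infty$.
\end{proof}

The next lemma is the differencing argument behind the Darmois--Skitovich theorem \citep{klr}, with bounded errors allowed.

\begin{lemma}\label{lem:ridge}
Let $w_1,\dots,w_k$ be nonzero, pairwise nonparallel vectors, and let $h_1,\dots,h_k:\R\to\R$ be continuous. If $\sum_lh_l(w_l\cdot x)$ is bounded, then each $h_l\approx P_l$ for a polynomial $P_l$ of degree at most $\max(k-2,0)$. If the sum is constant, then each $h_l$ equals such a polynomial.
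\end{lemma}

\begin{proof}
The case $k=1$ is clear. For $l\ge2$ choose $y_l$ with $w_l\cdot y_l=0$ and $w_1\cdot y_l=1$. Taking differences with steps $sy_2,\dots,sy_k$ removes every term but the first. So $\Delta_s^{k-1}h_1(z)$ is bounded in $(s,z)$, and it is zero if the sum is constant.

By the theorem of \citet{whitney}, a continuous $h$ on a compact interval is within $c_k\sup_{s,z}|\Delta_s^{k-1}h(z)|$ of a polynomial of degree at most $k-2$, where $c_k$ depends only on $k$. Apply this to $h_1$ on $[-N,N]$. The resulting polynomials are uniformly bounded on $[-1,1]$, so a subsequence converges as $N\to\infty$. Its limit is the required $P_1$. The other indices are symmetric.
\end{proof}

Call $F$ \emph{nearly invariant along} a vector $m$ if $\sup_{x,s}|F(x+sm)-F(x)|<\infty$.

\begin{lemma}\label{lem:root}
If $\ell_i$ is nearly invariant along $m$ and $m_i\ne0$, then $i$ is a root.
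\end{lemma}

\begin{proof}
Every line in direction $m$ meets $\{x_i=0\}$, where $\ell_i\ge\inf\rho_i-\psi_i(0)$. So $\ell_i$ is bounded below. At points with $x_i=f_i(x)$ we have
\begin{equation}\label{eq:zero}
\ell_i(x)=\rho_i(0)-\psi_i(f_i(x)).
\end{equation}
Hence $\psi_i$ is bounded above on the interval $f_i(\R^d)$. Since $e^{-\psi_i}$ is integrable, this interval is bounded.

Because $f_i$ is bounded and continuous, every line in direction $m$ contains a point with $x_i=f_i(x)$. By \eqref{eq:zero} and near invariance, $\ell_i$ is bounded. If $f_i$ took two values $a\ne a'$, then $\rho_i(z-a)\approx\psi_i(z)\approx\rho_i(z-a')$, contradicting Lemma~\ref{lem:shift}.
\end{proof}

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

Near the origin, every characteristic function has a continuous logarithm that vanishes at $0$. Let $\Lambda_I$ and $\tilde\Lambda_I$ be these logarithms for $X^I$ and $\tilde X^I$. Let $\chi_j$ be the logarithm for $\tilde\ve_j$ minus that for $\ve_j$. Equivalence gives, for small $\omega\in\R^p$,
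\begin{equation}\label{eq:cf}
\Lambda_I(A^\top\omega)-\tilde\Lambda_I(\tilde A^\top\omega)=\sum_j\chi_j(\omega_j),\qquad I\in\si.
\end{equation}
Restricting to the coordinate axes shows that each $\chi_j$ is analytic near $0$. Also $\chi_j=0$ for $j\in K$. By Condition~\ref{cond:red}, no coordinate $j\notin K$ vanishes identically on $\ker A^\top$. We can therefore fix $\nu\in\ker A^\top$ with $\nu_j\ne0$ for all $j\notin K$.

\paragraph{Step 1: The column spaces agree.} Let $\tilde\nu\in\ker\tilde A^\top$, and suppose that $t=A^\top\tilde\nu\ne0$. Differentiating \eqref{eq:cf} along $\nu$ and $\tilde\nu$ gives $\sum_j\nu_j\tilde\nu_j\chi_j''(\omega_j)=0$. Each summand is then constant, so each $\tilde\nu_j\chi_j'$ is affine. Differentiating \eqref{eq:cf} along $\tilde\nu$ alone gives
\[
(\partial_t\Lambda_I)(A^\top\omega)=\sum_j\tilde\nu_j\chi_j'(\omega_j).
\]
As $A^\top$ is onto, $\partial_t\Lambda_I$ is affine near $0$ and does not depend on $I$. Its Taylor expansion reads $\partial_t\Lambda_I(\xi)=\mathrm{i}\mu-m\cdot\xi$, where $\mu=\E(t\cdot X^I)$ and $m=\operatorname{Cov}(X^I)t$. Thus $\mu$ and $m$ do not depend on $I$, and $t\cdot m>0$.

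By analyticity, the characteristic function $\varphi_I$ of $X^I$ satisfies $\partial_t\varphi_I=(\mathrm{i}\mu-m\cdot\xi)\varphi_I$ everywhere. Fourier inversion gives $\partial_m\pi_I=-(t\cdot x-\mu)\pi_I$ in the sense of distributions. Put $Q(x)=(t\cdot x-\mu)^2/(2\,t\cdot m)$. Then $\partial_m(\pi_Ie^Q)=0$, so for every $s$,
\begin{equation}\label{eq:inv}
(\pi_Ie^Q)(x+sm)=(\pi_Ie^Q)(x)\quad\text{for almost all }x.
\end{equation}
By \eqref{eq:energy} and continuity, $E_I-Q$ is nearly invariant along $m$ for $I\in\si$. By extrapolation, so is every $E_J-Q$, and hence every $\ell_i$.

Let $S=\{i:m_i\ne0\}$, which is nonempty. By Lemma~\ref{lem:root}, all nodes of $S$ are roots. Taking $J=[d]$ and $s=1$ gives
\[
\sum_{i\in S}\big(\psi_i(x_i+m_i)-\psi_i(x_i)\big)\approx t\cdot x.
\]
So $t$ vanishes outside $S$, and $Q$ depends only on $x_S$. Now integrate \eqref{eq:inv} over the coordinates outside $S$. The roots are independent in each experiment, so
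\[
Q(x_S)-\sum_{i\in S}\rho_i(x_i-f_i)+\sum_{i\in S\cap I}\ell_i(x_i)
\]
is exactly invariant along $m$ for $I\in\si$. This expression is affine in $\one_I$, so the invariance holds for every $I\subseteq[d]$. Hence $\ell_i$ is constant for each $i\in S$. Then $C_i$ and $f_i+Z_i$ have the same density, contradicting Assumption~\ref{as:eff}.

We conclude that $\ker\tilde A^\top\subseteq\ker A^\top$. Both spaces have dimension $p-d$, so they are equal, and $A=\tilde AT$ with $T$ invertible.

\paragraph{Step 2: The errors agree.} Now $\nu\in\ker\tilde A^\top$ as well. Differentiating \eqref{eq:cf} along $\nu$ gives $\sum_j\nu_j\chi_j'(\omega_j)=0$. Hence every $\chi_j$ is linear, say $\chi_j(\omega_j)=\mathrm{i}\beta_j\omega_j$. The gradient of \eqref{eq:cf} at $0$ gives $\beta=A\E X^I-\tilde A\E\tilde X^I$, so $\beta=-\tilde A\tau$ for a real vector $\tau$.

By \eqref{eq:cf}, the characteristic functions of $\tilde X^I$ and $TX^I+\tau$ agree near $0$. They are entire, so they agree everywhere. Finally, the characteristic function of $AX^I$ is nonzero on a dense set. Cancelling it from that of $Y^I$ gives $\tilde\ve\eqd\ve+\beta$. \qed

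\section{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

\subsection{Reversal Gives an Equivalent Model}

Let $B$ be reversible. By \eqref{eq:rev} and \eqref{eq:twin},
\[
u_i^2-v_i^2=\tilde u_i^2-\tx_i^2\quad(i\in B),\qquad |v|^2=|\tx_B|^2.
\]
Let $N^I\in\R^B$ have entries $v_i$ for $i\in I$ and $u_i$ for $i\notin I$. Define $\tilde N^I$ in the same way from $\tx_i$ and $\tilde u_i$. Both are linear in $v$, and the identities above give $|\tilde N^I|=|N^I|$.

For $I\in\si\cup\{\emptyset\}$, the map $v\mapsto N^I$ is onto because $g^I$ is, so it is invertible. Hence $\tilde N^I$ is an orthogonal transformation of $N^I$. It follows that $\tilde g^I$ is $g^I$ composed with invertible affine maps, so the reversed model is regular. In experiment $I$, the vector $N^I$ is standard Gaussian and independent of the noise variables outside $B$. The same is then true of $\tilde N^I$. Thus $X^I$, written in the new coordinates, has the law prescribed by the reversed model, and the law of $Y^I$ is unchanged.

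Reversing different sets of components gives measurement matrices that differ by a nondiagonal right factor. Since these matrices have rank $d$, the $2^r$ models are not rescalings of one another. Each of them has a rescaling with exactly the true error law, obtained by a translation.

\subsection{Every Equivalent Model Arises in This Way}

Let $\tilde M$ be equivalent to $M^*$, and put $\tx=Tx+\tau$ as in Proposition~\ref{prop:noise}. By \eqref{eq:energy}, continuity and extrapolation,
\begin{equation}\label{eq:all}
E_J(x)\approx\tilde E_J(\tx)\quad\text{for all }J\subseteq[d],\qquad\text{and so}\qquad\ell_i(x)\approx\tilde\ell_i(\tx).
\end{equation}
We may rescale either model at any point, since reversibility and reversal are compatible with rescaling. We call two affine forms \emph{parallel} if their linear parts are.

\paragraph{Step 1: The change of coordinates is orthogonal.} Let $T_l$ be row $l$ of $T$, viewed as a column vector. Let $L$ be the set of $l$ for which $T_l$ has at least two nonzero entries. For $l\notin L$, the form $\tx_l$ is parallel to one $x_j$, and we say that $j$ and $l$ are matched. Let $U$ be the set of unmatched $j$. Put $h_j=\psi_j$ for $j\in U$, and $h_j(x_j)=\psi_j(x_j)-\tilde\psi_l(\tx_l)$ if $j$ is matched to $l$. Taking $J=[d]$ in \eqref{eq:all} gives
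\[
\sum_jh_j(x_j)\approx\sum_{l\in L}\tilde\psi_l(\tx_l).
\]
The forms here are pairwise nonparallel. By Lemma~\ref{lem:ridge}, $h_j\approx P_j$ and $\tilde\psi_l\approx\tilde P_l$ for some polynomials. A bounded polynomial is constant, so taking Hessians gives
\begin{equation}\label{eq:hess}
\diag\big(P_j''(x_j)\big)=\sum_{l\in L}\tilde P_l''(\tx_l)\,T_lT_l^\top.
\end{equation}
Differentiate along $T^{-1}e_l$ for $l\in L$. This shows that $\tilde P_l'''T_lT_l^\top$ is diagonal, so $\tilde P_l'''=0$. Since $e^{-\tilde\psi_l}$ is integrable, $\tilde P_l''$ is a positive constant.

The matrix in \eqref{eq:hess} is therefore constant, diagonal and positive semidefinite, with range $\operatorname{span}\{T_l:l\in L\}$. This range is a coordinate subspace. As $T$ is invertible, it is complementary to $\operatorname{span}\{e_j:j\notin U\}$, so it equals $\operatorname{span}\{e_j:j\in U\}$. Thus $\tx_L$ depends only on $x_U$, and $P_j''>0$ for $j\in U$.

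Rescale so that, up to constants, $P_j=x_j^2/2$ on $U$ and $\tilde P_l=\tx_l^2/2$ on $L$, and so that $\tx_l=x_j$ for matched pairs. Then $|\tx_L|^2-|x_U|^2$ is constant, so the affine map $x_U\mapsto\tx_L$ is linear and orthogonal. We have shown that
\begin{equation}\label{eq:orth}
\tx=Ox\ \text{ with $O$ orthogonal},\qquad \psi_j(z)\approx z^2/2\approx\tilde\psi_l(z)\quad(j\in U,\ l\in L).
\end{equation}
Put $B=\{i:|O_{ii}|<1\}$. After sign changes, $O$ is block diagonal with respect to $B$ and its complement, and the second block is the identity.

\paragraph{Step 2: The equations outside $B$ agree.} Taking $J=[d]\setminus\{i\}$ in \eqref{eq:all} gives
\begin{equation}\label{eq:loo}
\rho_i(g_i(x))+\sum_{j\ne i}\psi_j(x_j)\approx\tilde\rho_i(\tilde g_i(\tx))+\sum_{j\ne i}\tilde\psi_j(\tx_j).
\end{equation}
Let $i\notin B$. Varying $x_i$ changes $\tx_i=x_i$ and no other coordinate of $\tx$. So $\rho_i(z-\delta)\approx\tilde\rho_i(z)$ for every value $\delta$ taken by $f_i(x)-\tilde f_i(\tx)$. By Lemma~\ref{lem:shift} there is only one such value, and $\tilde g_i(\tx)=g_i(x)+\delta$. By Condition~\ref{cond:span}, some experiment targets $i$ and some experiment does not. These give $\tilde C_i\eqd C_i$ and $\tilde Z_i\eqd Z_i+\delta$.

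\paragraph{Step 3: The mechanisms in $B$ are affine.} Fix $i\in B$, and put $c=O_{ii}$ and $\tilde e_i=O^\top e_i$. Write $x=w+se_i+t\tilde e_i$ with $w$ orthogonal to $e_i$ and $\tilde e_i$. Then
\[
x_i=s+ct,\qquad\tx_i=cs+t.
\]
For $j\ne i$, the coordinate $x_j$ does not depend on $s$, and $\tx_j$ does not depend on $t$. Hence $g_i=s+a_w(t)$ and $\tilde g_i=t+b_w(s)$ for some functions $a_w$ and $b_w$. For fixed $w$, \eqref{eq:loo} is thus a bounded-error form of the bivariate additive noise equation of \citet{hoyer}.

Fix $w$ and $t$, and subtract \eqref{eq:loo} at $(s,0)$ from \eqref{eq:loo} at $(s,t)$. The sum on the right cancels, and the sum on the left contributes a constant. By Lemma~\ref{lem:shift},
\[
\big(a_w(t)-a_w(0)\big)\,\rho_i'(s+a_w(0))-t\,\tilde\rho_i'(b_w(s))
\]
is bounded in $s$. Subtract $t$ times the same expression with $t=1$. Since $\rho_i'$ is unbounded, we obtain
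\[
a_w(t)-a_w(0)=t\big(a_w(1)-a_w(0)\big).
\]
So $a_w$ is affine. Its slope does not depend on $w$, because $g_i$ is Lipschitz. The same argument applies to $b_w$. Therefore
\[
g_i=s+at+a_0(w),\qquad\tilde g_i=bs+t+b_0(w),
\]
and the relation $\ell_i\approx\tilde\ell_i$ becomes
\begin{equation}\label{eq:four}
\rho_i(s+at+a_0(w))-\tilde\rho_i(bs+t+b_0(w))\approx\psi_i(s+ct)-\tilde\psi_i(cs+t).
\end{equation}

Suppose that $ab=1$. For fixed $w$, the left side is then a function of $s+at$. So \eqref{eq:four} involves at most three directions, and at least one of $s+ct$ and $cs+t$ is parallel to neither of the other two forms. By Lemma~\ref{lem:ridge}, $\psi_i$ or $\tilde\psi_i$ is within a bounded distance of an affine function. This contradicts integrability. Hence $ab\ne1$.

We may thus use $z=s+at$ and $\tilde z=bs+t$ as independent variables. The right side of \eqref{eq:four} does not involve $w$, so for any $w$ and $w'$,
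\[
\rho_i(z+a_0(w))-\rho_i(z+a_0(w'))\approx\tilde\rho_i(\tilde z+b_0(w))-\tilde\rho_i(\tilde z+b_0(w')).
\]
Each side is then bounded. By Lemma~\ref{lem:shift}, $a_0$ and $b_0$ are constant. So $(g_i,\tilde g_i)$ is an invertible affine function of $(x_i,\tx_i)$.

\paragraph{Step 4: The laws in $B$ are Gaussian.} By Step 3, in both models the nodes of $B$ have affine mechanisms and no parents outside $B$. For $I\in\si$, the $B$-coordinates of $g^I$ form an affine map of $x_B$ that is onto, hence invertible. The marginal density of $X_B^I$ is therefore a constant times
\[
\exp\Big(-\sum_{j\in B\setminus I}\rho_j(g_j)-\sum_{j\in B\cap I}\psi_j(x_j)\Big),
\]
and likewise for $\tilde M$. Comparing these continuous densities and extrapolating shows that
\begin{equation}\label{eq:exact}
\sum_{j\in B}\big(\psi_j(x_j)-\tilde\psi_j(\tx_j)\big)\quad\text{and}\quad\ell_i-\tilde\ell_i\ \ (i\in B)\quad\text{are constant.}
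\end{equation}
In particular, the two sides of \eqref{eq:four} differ by a constant. Fix $i\in B$. We claim that $\rho_i,\tilde\rho_i,\psi_i,\tilde\psi_i$ are polynomials of degree at most two.

\emph{Case $c\ne0$.} Since $0<|O_{ii}|<1$, we have $i\in U\cap L$. Group parallel forms in the first sum of \eqref{eq:exact}. Each of $x_i$ and $\tx_i$ is alone in its group, so $\psi_i$ and $\tilde\psi_i$ are polynomials by Lemma~\ref{lem:ridge}. They are quadratic by \eqref{eq:orth}. The exact form of \eqref{eq:four} then makes $\rho_i(z+a_0)-\tilde\rho_i(\tilde z+b_0)$ a polynomial of degree at most two in $(z,\tilde z)$, which proves the claim.

\emph{Case $c=0$.} Here $\ell_i=\rho_i(s+at+a_0)-\psi_i(s)$ and $\tilde\ell_i=\tilde\rho_i(bs+t+b_0)-\tilde\psi_i(t)$ differ by a constant. If $a=0$, then $\tilde\ell_i$ does not depend on $t$. Comparing $s=1$ with $s=0$ and using Lemma~\ref{lem:shift} gives $b=0$. Symmetrically, $b=0$ implies $a=0$. If both vanish, then $i$ is a root and $\ell_i$ is constant, contradicting Assumption~\ref{as:eff}. So $ab\notin\{0,1\}$, and the four forms $s$, $t$, $s+at$, $bs+t$ are pairwise nonparallel. Lemma~\ref{lem:ridge} with $k=4$ proves the claim.

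Hence $Z_i,\tilde Z_i,C_i,\tilde C_i$ are Gaussian for all $i\in B$.

\paragraph{Step 5: The set $B$ is a union of reversible components.} Rescale so that $C_i$ and $\tilde C_i$ are standard Gaussian for $i\in B$. By \eqref{eq:exact}, $|x_B|^2-|\tx_B|^2$ is constant. So $\tx_B=Ox_B$ for an orthogonal $B\times B$ matrix, which we again call $O$. We still have $|O_{ii}|<1$, since $x_i$ and $\tx_i$ are not parallel.

Let $u_i$ and $\tilde u_i$ be the standardized residuals of the two models, as in Definition~\ref{def:rev}. By \eqref{eq:exact},
\[
u_i^2-\tilde u_i^2=x_i^2-\tx_i^2+\text{const}.
\]
Such differences of squares also underlie the acyclic analyses of \citet{squires} and \citet{buchholz}. By Step 3, $u_i$ and $\tilde u_i$ are affine in $(x_i,\tx_i)$ with linearly independent linear parts. The right side has no terms of degree one, so their constant terms vanish.

Write $u_i=\alpha x_i+\beta\tx_i$ and $\tilde u_i=\gamma x_i+\delta\tx_i$. Comparing coefficients gives
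\[
\alpha^2-\gamma^2=1,\qquad\delta^2-\beta^2=1,\qquad\alpha\beta=\gamma\delta.
\]
Hence $\beta^2=\gamma^2$ and $\alpha^2=\delta^2=1+\beta^2$. Each residual increases in its own variable, so $\alpha+\beta O_{ii}>0$ and $\delta+\gamma O_{ii}>0$. This forces $\alpha=\delta>0$, and then $\beta=\gamma$. Thus, for some $\theta_i$,
\begin{equation}\label{eq:hyp}
u_i=x_i\cosh\theta_i+\tx_i\sinh\theta_i,\qquad\tilde u_i=\tx_i\cosh\theta_i+x_i\sinh\theta_i.
\end{equation}
If $\theta_i=0$, then $i$ is a root and $f_i+Z_i$ is standard Gaussian, contradicting Assumption~\ref{as:eff}. Changing the sign of $\tx_i$ if needed, we may take $\theta_i>0$.

For distinct $i,j\in B$, the edge $j\to i$ is now in $\gr^*$ exactly when $O_{ij}\ne0$. Order the strongly connected components of $B$ topologically. Then $O$ is block triangular and orthogonal, hence block diagonal. Each block has size at least two because $|O_{ii}|<1$, and no block receives an outside edge. By \eqref{eq:hyp}, each block is a reversible component, and $\tilde M$ has the equations \eqref{eq:twin} on it. Step 2 identifies the other equations, and Proposition~\ref{prop:noise} identifies $\tilde A$ and $\tilde\ve$. So $\tilde M$ is a rescaling of the model obtained by reversing these components. \qed

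\section{Proof of Theorem~\ref{thm:score}}\label{app:score}

\paragraph{Part (a).} We write the score in terms of divergences, as \citet{dcdi} do. Let
\[
D(\gr)=\inf_{M\in\sm:\ \gr(M)\subseteq\gr}\ \sum_{I\in\si}\mathrm{KL}\big(q^I_{M^*}\,\|\,q^I_M\big),
\]
with $\inf\emptyset=\infty$. Then $\score(\gr)=\text{const}-D(\gr)-\lambda|\gr|$, and $D(\gr)=0$ whenever $\gr\supseteq\gr^*$.

Conversely, suppose that $D(\gr)=0$. Take a minimizing sequence and a limit $M\in\sm$ as in Assumption~\ref{as:class}(ii). Pointwise convergence of the mechanisms gives $\gr(M)\subseteq\gr$. The divergence is lower semicontinuous under weak convergence, so $M$ is equivalent to $M^*$. Theorem~\ref{thm:ident} applies by Assumption~\ref{as:class}(iii). Either hypothesis of the theorem excludes a reversal, since a reversal changes $A$ by a nondiagonal factor. Hence $\gr^*=\gr(M)\subseteq\gr$.

There are finitely many graphs, so some $\delta>0$ satisfies $D(\gr)\ge\delta$ for all $\gr\not\supseteq\gr^*$. Put $\lambda_0=\delta/d^2$. Since $|\gr^*|\le d(d-1)$, for $0<\lambda\le\lambda_0$ we get
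\begin{equation}\label{eq:gap}
\score(\gr^*)-\score(\gr)\ge\lambda\qquad\text{for all }\gr\ne\gr^*.
\end{equation}

\paragraph{Part (b).} Let $P^I$ and $P_n^I$ be the true and empirical laws in experiment $I$. By \eqref{eq:gap} and Markov's inequality, it suffices to prove
\begin{equation}\label{eq:unif}
\E\sup_{M\in\sm}\big|(P_n^I-P^I)\log q_M^I\big|^2\le C/n.
\end{equation}
All constants below are uniform over $\sm$. Put $\langle y\rangle=(1+|y|^2)^{1/2}$ and $q=q^I_M$. Under $M$, write $Y^I=S+\ve_0$ with $\ve_0\sim\gauss(0,\Sigma)$ independent of $S$. Then $\E|S|^2$ is bounded, and
\[
q(y)=\det(2\pi\Sigma)^{-1/2}\,\E e^{-V},\qquad V=\tfrac12(y-S)^\top\Sigma^{-1}(y-S).
\]
Jensen's inequality gives $1\ge\E e^{-V}\ge e^{-c\langle y\rangle^2}$, so $|\log q(y)|\le C\langle y\rangle^2$.

Reweight the law of $S$ by $e^{-V}/\E e^{-V}$. The event $V>c\langle y\rangle^2+s$ then has probability at most $e^{-s}$. So the reweighted $k$-th moment of $|y-S|$ is at most $C_k\langle y\rangle^k$. For a multi-index $\alpha$, the ratio $\partial^\alpha q/q$ is the reweighted mean of a polynomial in $y-S$ of degree $|\alpha|$ with bounded coefficients. For $\alpha\ne0$, the derivative $\partial^\alpha\log q$ is a linear combination of products of such ratios whose orders sum to $|\alpha|$. Hence
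\[
|\partial^\alpha\log q(y)|\le C\langle y\rangle^{p+2}\qquad(|\alpha|\le p).
\]
The functions $F_M=\langle y\rangle^{-2p-3}\log q^I_M$ therefore lie in a bounded subset of the Sobolev space $H^p(\R^p)$.

We finish with the usual bound for Hilbert space mean embeddings \citep{gretton}. Since $p>p/2$, the point evaluation $\delta_y$ is a bounded functional on $H^p(\R^p)$, with norm independent of $y$. So $\xi=\langle Y^I\rangle^{2p+3}\delta_{Y^I}$ is a random element of the dual Hilbert space. It has a finite second moment, because $Y^I$ has all moments under $M^*$. If $\bar\xi_n$ is the sample mean, then
\[
(P_n^I-P^I)\log q^I_M=(\bar\xi_n-\E\xi)(F_M),\qquad \E\|\bar\xi_n-\E\xi\|^2\le\E\|\xi\|^2/n.
\]
This proves \eqref{eq:unif}. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{Part (a).} There is $\kappa\ne0$ such that $\kappa\cdot\one_I$ is constant on $\si$. Take $f=0$, $Z_i\sim\gauss(0,1)$ and $C_i\sim\gauss(\delta_i,1)$ with all $\delta_i\ne0$.

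Suppose first that $\kappa$ has at least two nonzero entries. Choose $\delta$ so that $\nu=(\kappa_i/\delta_i)_i$ has two nonzero entries of different absolute values. Each $X^I$ is Gaussian with identity covariance, and all their means lie on one affine hyperplane with normal $\nu$. The reflection $x\mapsto Hx+h$ in this hyperplane preserves every one of these laws. Replacing $(A,\ve)$ by $(AH,\ve+Ah)$ thus gives an equivalent model. The orthogonal matrix $H$ is not a signed permutation, since $\nu$ is parallel to no $e_i$ or $e_i\pm e_j$. So the new model is not a relabeled rescaling of the old one.

Otherwise $\kappa$ is parallel to some $e_i$, and node $i$ is targeted always or never. Fix $j\ne i$ and replace $f_i$ by $x_j/2$, which adds an edge. If $i$ is always targeted, no law changes. If it is never targeted, also replace $A$ by $A(\Id-e_ie_j^\top/2)$, and again no law changes.

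\paragraph{Part (b).} For almost every $A$, the vector $m=A^{-1}e_1$ has no zero entry. Let $W$ have nonzero entries $W_{i+1,i}=m_{i+1}/m_i$ for $i<d$ and $W_{1d}=m_1/(2m_d)$. Its graph is a cycle whose weights have product $1/2$. Put $H=\Id-W$ and $R=H^{-1}$. Then $R_{ii}=2$ for all $i$, and $ARe_1=(2/m_1)e_1$.

Take $f(x)=Wx$, standard Gaussian $Z$ and $\ve$, and $C_i\sim\gauss(1,1)$. For $0<\delta<m_1^2/4$ we may write $\ve=\tilde\ve+\eta ARe_1$, where $\eta\sim\gauss(0,\delta)$ and $\tilde\ve$ is an independent Gaussian vector with independent coordinates. Put $N=HX^I+\eta e_1$, so that $Y^I=ARN+\tilde\ve$. For $j\notin I$, the entry $N_j$ equals $Z_j$ if $j\ne1$, and $Z_1+\eta$ if $j=1$.

Let $\tilde R$ be $R$ with the off-diagonal entries of its first column divided by $1+\delta$, and set $\tilde X=\tilde RN$. In experiment $\{i\}$,
\[
\tilde X_i=\begin{cases}C_1+2\eta,&i=1,\\[2pt] C_i+R_{i1}\big(\eta-\frac{\delta}{1+\delta}(Z_1+\eta)\big),&i\ne1.\end{cases}
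\]
In both cases $\tilde X_i$ is Gaussian and uncorrelated with $(N_j)_{j\ne i}$, hence independent of it.

We have $\tilde R\diag(1+\delta,1,\dots,1)=R+2\delta e_1e_1^\top$. By the Sherman--Morrison formula, this matrix has inverse
\[
H-\frac{2\delta}{1+2\delta}\,He_1e_1^\top H.
\]
For $d\ge3$, its support is that of $H$ together with the entry $(2,d)$. Divide each row of the identity $\tilde R^{-1}\tilde X=N$ by its diagonal coefficient. This gives a linear Gaussian model whose graph is the cycle plus the edge $d\to2$. By the independence just shown, $\tilde X$ has the law prescribed by this model in every experiment. With $\tilde A=AR\tilde R^{-1}$ and error $\tilde\ve$, it is equivalent to the first model.

Both models are regular, since $R$ and $\tilde R$ are invertible and have nonzero diagonals. Neither has a root. In both, the interventions have mean $1$ while the observational means are $0$, so neither has a reversible component. \qed

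\end{document}
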